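# High-precision pattern maximum likelihood is #P-hard on average for Zipf sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strings over large or unknown alphabets are often compressed and modeled through their *patterns*, which record only which positions hold equal symbols. The optimal universal code for patterns and the pattern maximum likelihood estimator are both defined by the highest *i.i.d.* probability of a pattern. We show that computing them to high precision is #P-hard, under randomized reductions, even on typical data. Fix a Zipf law with rational exponent $\alpha>1$, and fix $\epsilon>0$. Suppose that a polynomial-time algorithm, with probability 0.99 over length-$n$ samples from this source, finds the highest probability, the optimal code's probability, or a maximizing distribution, with relative error $2^{-n^\epsilon}$ in the probability. Then $\mathrm{P}^{\#\mathrm P}=\mathrm{BPP}$. The proof shows that the maximizer depends locally on well-separated symbol counts, and continues this dependence analytically until it reveals a generating function that counts perfect matchings.

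## 1 Introduction

A universal code must describe data without knowing its distribution. Shtarkov [1] showed that the code with the least worst-case redundancy gives each outcome a probability proportional to the highest one it can have. Over infinite alphabets the redundancy is infinite even for *i.i.d.* strings [2]. One remedy [3, 4] is to encode the *pattern* of the string, in which each symbol is replaced by the rank of its first appearance. The pattern of "mississippi", for instance, is 12332332442.

Let $p(\psi)$ be the probability that $n$ independent samples from $p$ have pattern $\psi$, and let $\hat p(\psi)=\sup_p p(\psi)$. The optimal code for length-$n$ patterns assigns the probabilities

$$\hat p(\psi)\Big/\sum_{\psi'}\hat p(\psi'). \tag{1}$$

A maximizing $p$ is called a *pattern* (or *profile*) *maximum likelihood* distribution [5]. It yields sample-optimal estimators of several symmetric properties [6].

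Because $\hat p$ resisted calculation, Jevtić, Orlitsky and Santhanam [7] replaced it by the highest probability of a single string,

$$\hat p^-(\psi)=\prod_j(\mu_j/n)^{\mu_j},$$

where the $\mu_j$ are the symbol counts. Using a generating function, they deduced that the redundancy of (1) is at least $(\frac32\log e+o(1))n^{1/3}$ bits. The exponent was later shown to be tight [8].

The computation of $\hat p$ has remained an obstacle. Even for a given $p$, the exact algorithms of [9] take time exponential in the number of observed symbols. Polynomial-time algorithms approximate the maximum within a factor $\exp(O(\sqrt n\log n))$ [10, 11]. The difficulty is usually attributed, as in [12], to the fact that $p(\psi)$ is essentially a permanent [13], and some polynomials of this form are VNP-complete [14]. That evidence concerns evaluation at a point chosen by an adversary. It does not show that maximization is hard, and it leaves open that patterns of actual samples are easy.

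We prove hardness for samples from the standard model of word frequencies, the Zipf law

$$\pi_j=j^{-\alpha}/\zeta(\alpha),\qquad j=1,2,\ldots,$$

with any rational $\alpha>1$. Consider a randomized polynomial-time algorithm that, with probability 0.99 on the pattern of $n$ samples from $\pi$, computes $\hat p(\psi)$, or (1), or a maximizing distribution. Theorem 10 and Corollary 11 show the following.

- If its relative error is $2^{-n^\epsilon}$ for some $\epsilon>0$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.
- If its relative error is $2^{-(\log n)^c}$ for a certain absolute constant $c$, then the randomized exponential-time hypothesis fails.

The source is fixed and known to the algorithm, so the only variation in the input is sampling noise. The results concern high precision, and the exponents in the reduction are very large. They do not address constant-factor approximation.

The proof has three parts. First, Theorem 6 shows that a block of counts surrounded by well-separated counts interacts exponentially weakly with the rest of the pattern. We therefore need no description of how the maximizer treats rare symbols. Second, for specially placed counts, the corrections to the bound $\hat p^-$ of [7] encode the number of perfect matchings in a graph. Third, although such counts are extremely unlikely in a sample, their corrections can be extrapolated from typical ones.

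The third part follows Lipton's idea of interpolating along random lines [15], in the noise-tolerant form developed in [16, 17]. Deriving spatial decay from analyticity, as we do in the first part, is a method of statistical mechanics, *e.g.,* [18].

## 2 Patterns and their highest probabilities

We define the computational tasks and normalize the likelihood.

Given a length-$n$ pattern $\psi$, the three tasks *to $b$ bits* are as follows.

- **Value:** output a number within a factor $1\pm2^{-b}$ of $\hat p(\psi)$.
- **Code:** output a number within a factor $1\pm2^{-b}$ of (1).
- **Distribution:** for some $p$ with $p(\psi)\ge(1-2^{-b})\hat p(\psi)$, list the probabilities exceeding $1/n$, each within $2^{-b}$.

Replacing the continuous part and a far tail of $p$ by finitely many tiny probabilities changes $p(\psi)$ arbitrarily little. Hence we may work with finite supports, at the cost of one bit in the last task.

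Throughout, $n$ is sufficiently large, $\log$ is to base 2, and $\|\cdot\|$ is the maximum norm. The letter $S$ denotes a multiset of positive integer *counts* whose sum is at most $n$. Equal counts are regarded as distinguishable.

For $\mu\ge0$ and $\lambda>0$, let

$$D(\mu,\lambda)\stackrel{\rm def}{=}\mu\ln\frac\mu\lambda-\mu+\lambda\ \ge\ (\sqrt\mu-\sqrt\lambda)^2. \tag{2}$$

A *configuration* $\lambda$ is a finite list of positive numbers $\lambda_a$, called *atoms*. Their sum is its *mass*. A *matching* $f$ assigns the counts in $S$ to distinct atoms. Write $f_a$ for the count assigned to atom $a$, with $f_a=0$ if there is none, and set

$$T_f=\prod_a e^{-D(f_a,\lambda_a)},\qquad H_S(\lambda)=\sum_fT_f,\qquad V(S)=\sup_\lambda H_S(\lambda).$$

If $\psi$ has counts $S$ and length $n'$, then for every distribution $p$ and every $s>0$,

$$H_S(sp)=e^{-D(n',s)}\,\frac{p(\psi)}{\hat p^-(\psi)},\qquad\text{hence}\qquad V(S)=\frac{\hat p(\psi)}{\hat p^-(\psi)}. \tag{3}$$

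By (2) and (3), a configuration with $H_S\ge V(S)/2$ has mass at most $2n$. Also $V(\emptyset)=1$. Adding a count cannot decrease $V$, since an equal atom can be added with it.

## 3 The generating function

We encode a graph in $k$ integers of polynomial size. From now on $k\ge\ln n$, so $k$ is large as well. Put

$$M=k^{14},\qquad G=M^{14}.$$

**Lemma 1.** Given a bipartite graph on $\{1,\ldots,k\}$ with degrees at most 3, one can compute in polynomial time integers $x_j$ with $|x_j-jG|\le G/4$ and the following property. For a permutation $\sigma$, let

$$E(\sigma)=\sum_jx_j(x_j-x_{\sigma(j)})=\frac12\sum_j(x_j-x_{\sigma(j)})^2,$$

and let $P(q)=\sum_\sigma q^{E(\sigma)}$. Then $P$ has degree at most $G^3$, and the number of perfect matchings can be computed from $P$ in polynomial time.

**Proof** Let $Q_j(z)=\prod_l(z-l)^2$, where $l$ ranges over the neighbors of $j$, and define

$$X_j(z)=Q_j(z)+\sum_{r=0}^6j^rz^{13-r}+jz^{14},\qquad x_j=X_j(M).$$

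The coefficients of $X_j$ have magnitude at most $(k+1)^6$. This gives the bounds on $x_j$ and on the degree.

The coefficients of $\sum_jX_jX_{\sigma(j)}$ have magnitude at most $15k(k+1)^{12}<M/2$. They are therefore the balanced base-$M$ digits of $\sum_jx_j^2-E(\sigma)$, and can be read from $E(\sigma)$. The coefficient of $z^{13}$ is

$$\sum_j\big(Q_j(\sigma(j))+Q_{\sigma(j)}(j)\big),$$

which vanishes exactly when $\sigma$ maps every vertex to a neighbor. Thus $P$ gives the number of such permutations. In a bipartite graph this is the square of the number of perfect matchings. □

## 4 Preliminaries

We collect two analytic tools. The first is a simple case of the Earle–Hamilton fixed-point theorem.

**Lemma 2.** Let $\Phi(\delta,w)$ be holomorphic for $\|\delta\|<\rho$ and $w$ in an open set, with $\|\Phi\|\le\rho/4$. Then $\delta=\Phi(\delta,w)$ has a unique solution. It is the uniform limit of the iterates starting from 0, and is holomorphic in $w$.

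**Proof** By Cauchy's estimate, $\Phi(\cdot,w)$ is $\frac13$-Lipschitz on $\|\delta\|\le\rho/4$. Apply the contraction principle. □

The second extrapolates from data of which a third may be wrong. It is the Berlekamp–Welch decoder implemented by linear programming, as in [17]. Let $\Gamma=2^{32}$.

**Lemma 3.** Let $F$ be holomorphic and within 1 of a constant on $|\tau-\tau_0|<R$, and real for real $\tau$. Let $0<s\le R/\Gamma$, with $\tau_0,R,s$ rational. Suppose we are given rational values $v_i$ at the nodes $\tau_0+is/(3d)$, $1\le i\le3d$, at least $2d$ of which are within $(s/R)^d$ of $F$. Then in polynomial time we can find a polynomial that is within $4^{-d}$ of $F$ on $|\tau-\tau_0|\le R/\Gamma$.

**Proof** Put $K=6^{3d}$. Observe that

$$\sum_{i=1}^{3d}\prod_{j\ne i}\frac{3d}{|i-j|}=\frac{(6d)^{3d-1}}{(3d-1)!}\le K,$$

and that every factor on the left is at least 1. Lagrange's formula therefore gives the following bound. A polynomial of degree less than $l$ that is bounded by 1 at any $l$ nodes is bounded by $K(\rho/s)^{l-1}$ at each point within distance $\rho\ge s$ of all the nodes.

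Let $F_0$ be the Taylor polynomial of $F$ at $\tau_0$ of degree less than $d$. Then $|F-F_0|\le2(|\tau-\tau_0|/R)^d$ for $|\tau-\tau_0|\le R/2$. So at least $2d$ *good* values are within $\varepsilon=3(s/R)^d$ of $F_0$.

Find polynomials $Y$ and $Q$, of degrees at most $d$ and $2d-1$, such that $Y=1$ at some node and

$$|Y|\le1,\qquad |Q-v_iY|\le\varepsilon$$

at the $i$th node for every $i$. This takes $3d$ linear programs. A solution exists: let $Y$ vanish at the bad nodes, normalize it, and take $Q=F_0Y$.

For any solution, $|Q-F_0Y|\le2\varepsilon$ at the good nodes, hence $|Q-F_0Y|\le2\varepsilon K$ at all nodes. At most $d$ nodes have $|Y|<1/K$, since otherwise $Y$ could not equal 1 at a node. Interpolate $Q/Y$ at $d$ of the remaining nodes, where it is within $2\varepsilon K^2$ of $F_0$. On $|\tau-\tau_0|\le R/\Gamma$, the result differs from $F$ by at most

$$2\varepsilon K^3\Big(\frac{2R}{\Gamma s}\Big)^d+2\Gamma^{-d}=6\Big(\frac{2\cdot6^9}{\Gamma}\Big)^d+2\Gamma^{-d}\le4^{-d}.\qquad\square$$

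## 5 Locating the maximizer

We show that a count far from all others receives exactly one atom, whatever the other counts are.

The *position* of a count or atom is its square root, and distances in this section are between positions. A *pair* consists of an atom together with either a count or 0. Its *length* $\ell$ is the distance between the two, and it is *long* if $\ell\ge\ln n$. A matching consists of the pairs $(f_a,\lambda_a)$. It is *short* if none of them is long.

If $\ell=|\sqrt\mu-\sqrt\lambda|\ge2$, then

$$e^{-D(\mu,\lambda)}\le\lambda e^{-\ell^2/2}. \tag{4}$$

For $\lambda\ge1$ this follows from (2). For $\lambda<1$ we have $\mu\ge4$, so with $y=\lambda/\mu$ we get $e^{-D/2}=(ye^{1-y})^{\mu/2}\le ey\le\lambda$, and (2) bounds the other factor $e^{-D/2}$.

**Lemma 4.** For every configuration of mass at most $4n$,

$$\sum_{f\text{ not short}}T_f\prod_{\text{long pairs of }f}8^{\ell}\ \le\ n^{-10}V(S).$$

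**Proof** Fix a set of pairs. Deleting their atoms and counts, and using the monotonicity of $V$, shows that the matchings containing them have total weight at most $V(S)\prod e^{-D}$, the product being over these pairs. Summing over nonempty sets of long pairs bounds the left side by

$$V(S)\Big(\prod_{\text{long pairs}}(1+8^\ell e^{-D})-1\Big).$$

By (4), the sum of $8^\ell e^{-D}$ over long pairs is at most $4n(n+1)\max_{\ell\ge\ln n}8^\ell e^{-\ell^2/2}\le n^{-11}$. □

A count is *isolated* if it is at distance at least $4\ln n$ from 0 and from every other count. Let $W\subseteq S$ consist of isolated counts $\mu_j$, and put

$$O=S\setminus W,\qquad \mathcal D=\Big\{\theta:\sum_jD(\mu_j,\theta_j)\le2\Big\}.$$

For a configuration $\omega$, let $h(\omega)$ be the total weight of the short matchings of $O$ into $\omega$. Call $\omega$ *admissible* if its mass is at most $2n$, each of its atoms is at distance less than $\ln n$ from $O\cup\{0\}$, and $h(\omega)\ge V(O)/3$. This notion depends on $O$ but not on $W$.

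**Lemma 5.**

(a) Up to order, every configuration with $H_S\ge V(S)/2$ has the form $(\omega,\theta)$, with $\omega$ admissible and $\theta\in\mathcal D$.

(b) For admissible $\omega$, the function $H_S(\omega,\cdot)$ has a unique maximizer $\theta^\omega$ on $\mathcal D$. It satisfies $\|\theta^\omega-\mu\|\le n^{-8}$ and solves

$$\theta_j-\mu_j=\frac{\sum_f(f_j-\mu_j)T_f}{\sum_fT_f}, \tag{5}$$

where $f_j$ is the count assigned to $\theta_j$.

(c) If in (a) we have $H_S(\omega,\theta)\ge(1-\varepsilon)V(S)$ with $\varepsilon\le\frac12$, then $\|\theta-\theta^\omega\|\le4n\sqrt\varepsilon$.

**Proof** (a) By Lemma 4, the short matchings have weight at least $V(S)/3$. Take one of them. Let $\theta_j$ be the atom that receives $\mu_j$, and let $\omega$ consist of the other atoms. By isolation, every short matching assigns $\mu_j$ to $\theta_j$. The short matchings therefore have total weight

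$$h(\omega)\exp\Big(-\sum_jD(\mu_j,\theta_j)\Big). \tag{6}$$

Since $h(\omega)\le V(O)\le V(S)$, it follows that $\omega$ is admissible and $\theta\in\mathcal D$. It also follows that $V(S)\le3V(O)$.

(b) For any admissible $\omega$ we now have $h(\omega)\ge V(S)/9$. On $\mathcal D$, each $\theta_j$ is within distance $\sqrt2$ of $\mu_j$. Hence $2\le\theta_j\le2\mu_j$, the total mass is at most $4n$, and (6) is again the weight of the short matchings.

Draw $f$ with probability proportional to $T_f$. By Lemma 4, it is short except with probability at most $n^{-9}$. In the coordinates $\ln\theta_j$, the set $\mathcal D$ is compact and convex, and $\ln H_S$ has gradient $(\mathbb Ef_j-\theta_j)_j$ and Hessian

$$\operatorname{Cov}\big((f_j)_j\big)-\operatorname{diag}(\theta).$$

The covariance has trace at most $2n^2\cdot n^{-9}$, so all eigenvalues of the Hessian are at most $-1$. On the boundary of $\mathcal D$,

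$$H_S\le(1+o(1))e^{-2}h(\omega)<H_S(\omega,\mu).$$

The maximizer is therefore unique and interior. This gives (5), whose right side has magnitude at most $n^{-8}$.

(c) The Hessian bound gives $\sum_j(\ln\theta_j-\ln\theta_j^\omega)^2\le-2\ln(1-\varepsilon)\le4\varepsilon$. All these atoms are at most $2n$. □

When $S=W$, the empty configuration is admissible. Denote the corresponding maximizer by $\Theta(W)$, and let

$$\Lambda(W)\stackrel{\rm def}{=}\ln H_W(\Theta(W)).$$

Note that $\Lambda(W)=0$ if $W$ has at most one element.

## 6 Local approximation

We show that the effect of a block of counts can be computed from a window around it.

**Theorem 6.** Let $\Delta\ge\ln n$ be an integer, let $I=[a,a']$ with $a>\Delta$, and let $I'=[a-\Delta,a'+\Delta]$. Let $B$ and $W$ be the counts of $S$ with positions in $I$ and $I'$, respectively. If all counts in $W$ are isolated, then

$$\Big|\ln\frac{V(S)}{V(S\setminus B)}-\Lambda(W)+\Lambda(W\setminus B)\Big|\le2^{-\Delta}. \tag{7}$$

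Moreover, if $H_S(\lambda)\ge(1-\varepsilon)V(S)$ with $\varepsilon\le\frac12$, then for each $\mu_j\in B$ the nearest atom $\theta_j$ of $\lambda$ satisfies

$$|\theta_j-\Theta_j(W)|\le4n\sqrt\varepsilon+2^{-\Delta}. \tag{8}$$

**Proof** Fix an admissible $\omega$. Give each atom a *site*. The site of $\theta_j$ is $\sqrt{\mu_j}$, and the site of an atom of $\omega$ is the nearest position of an element of $O\cup\{0\}$.

Place *left cuts* at $a-1,\ldots,a-\Delta$ and *right cuts* at $a'+1,\ldots,a'+\Delta$. A pair *crosses* the cut $c$ if exactly one of two numbers is less than $c$: the site of its atom, and the position of its count (or 0). Introduce a complex variable $z_c$, $|z_c|<2$, for each cut, and multiply $T_f$ by $z_c$ for each crossing of $c$.

Classify pairs as long or not at $\theta=\mu$. A pair that is not long crosses no cut. Indeed, it either joins $\mu_j$ to $\theta_j$, or its two numbers lie outside $I'$ and are less than $2\ln n$ apart. A long pair crosses at most $2\ell+1\le3\ell$ cuts, so its extra factor has magnitude at most $8^\ell$.

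Moving $\theta$ within the complex polydisc $\|\theta-\mu\|<n^{-3}$ multiplies each $T_f$ by $1+O(1/n)$. By Lemma 4 and $h(\omega)\ge V(S)/9$, the modified total weight is $h(\omega)(1+O(1/n))$, and the modified right side of (5) is $O(n^{-9})$. Lemma 2 gives a holomorphic solution $\theta(z)$. Let $H(z)$ be the modified total weight at this solution. By uniqueness, $\theta(1,\ldots,1)=\theta^\omega$.

Carry out this construction for four systems: the counts $S$ and $S\setminus B$, both with $\omega$, and the counts $W$ and $W\setminus B$, both with the empty configuration. Number them 1 to 4, and consider the functions

$$\ln\frac{H^{(1)}(z)H^{(4)}(z)}{H^{(2)}(z)H^{(3)}(z)}\qquad\text{and}\qquad\theta_j^{(1)}(z)-\theta_j^{(3)}(z),\quad\mu_j\in B. \tag{9}$$

They are holomorphic and bounded by 1.

Suppose that $z_c=z_{c'}=0$ for a left cut $c$ and a right cut $c'$. Only matchings that cross neither cut survive. Each total weight then splits into an inner factor, for the counts and sites in $[c,c')$, and an outer factor. The iteration that solves (5) splits in the same way. Systems 1 and 3 have the same inner part, as do 2 and 4. Systems 1 and 2 have the same outer part, as do 3 and 4. Hence the functions (9) vanish.

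Every monomial in their Taylor series therefore contains all the left variables or all the right variables, and has degree at least $\Delta$. Schwarz's lemma on the diagonal bounds them by $2^{-\Delta}$ at $(1,\ldots,1)$.

By Lemma 5, the suprema over admissible $\omega$ of $H^{(1)}$ and $H^{(2)}$ at this point are $V(S)$ and $V(S\setminus B)$. This proves (7). Lemma 5(c) then gives (8). □

We next extend $\Lambda$ and $\Theta$ to complex counts. Choose a *base* $A\ge1$ and write

$$\mu_j=A+\sqrt A\,y_j,\qquad\theta_j=\mu_j+\sqrt A\,\delta_j,\qquad u=A^{-1/2}.$$

Since $D(\mu,\lambda)=\int_\mu^\lambda(1-\mu/v)\,dv$, we have $D(\mu_i,\theta_j)=D_u(y_i,y_j+\delta_j)$, where

$$D_u(y,y')=(y'-y)^2\int_0^1\frac{v\,dv}{1+u(y+v(y'-y))}.$$

For $W$ alone, Equation (5) becomes

$$\delta_j=\frac{\sum_\sigma(y_{\sigma(j)}-y_j)T_\sigma}{\sum_\sigma T_\sigma},\qquad T_\sigma=\prod_je^{-D_u(y_{\sigma(j)},\,y_j+\delta_j)}. \tag{10}$$

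For $y$ of any fixed dimension at most $n$, let $\Omega$ be the set of complex $(y,u)$ such that $|u|(\|y\|+1)<0.01$ and every *gap* $y_{j+1}-y_j$ has real part exceeding $\ln n$ and argument in $(-\pi/8,\pi/8)$.

**Lemma 7.** On $\Omega$, Equation (10) has a unique solution with $\|\delta\|<1/n$. This solution and $\Lambda=\ln\sum_\sigma T_\sigma$ are holomorphic, are real at real points, and satisfy $\|\delta\|\le n^{-9}$ and $|\Lambda|\le1$. At points of $\Omega$ arising from isolated counts $W$, they give $\Theta(W)$ and $\Lambda(W)$.

**Proof** Let $\|\delta\|<1/n$. The integral in $D_u$ is within $0.006$ of $\frac12$. Hence $|D_u(y_j,y_j+\delta_j)|\le n^{-2}$. For $i<j$, the difference $y_j-y_i$ lies in the same sector as the gaps, so for all $i\ne j$,

$$\operatorname{Re}D_u(y_i,y_j+\delta_j)\ge|y_i-y_j|^2/4.$$

The contribution of the nonidentity permutations to either sum in (10) thus has magnitude at most

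$$2\Big(\prod_{i\ne j}\big(1+|y_i-y_j|e^{-|y_i-y_j|^2/4}\big)-1\Big)\le n^{-10},$$

while the identity has weight $1+O(1/n)$. Apply Lemma 2. The last assertion follows from Lemma 5(b) and uniqueness. □

## 7 Evaluation of coefficients

We recover the generating function $P$ from the behavior of the maximizer at special counts.

Let $x_1,\ldots,x_k$ be as in Lemma 1, let $A$ be an integer with $G^{40}\le A\le n/k^2$, and put $m=G^{10}$. A *target* is a list of counts

$$\mu_j^*=tN^2+tNx_j,\qquad1\le j\le k,$$

where $t$ and $N$ are integers with

$$t\in\{G^5,\ldots,G^5+G^3\}\cup\{G^9\},\qquad0\le N-\big\lceil\sqrt{A/t}\,\big\rceil\le m.$$

There are $k^{O(1)}$ targets. The positions of a target lie in $[\sqrt A,\sqrt A+G^{15}]$, and its consecutive counts differ by at least $2G^3\sqrt A$. In particular they are isolated.

For isolated counts $W$ containing a designated block $\mu_1<\cdots<\mu_k$, define

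$$U(W)\stackrel{\rm def}{=}\sum_{j=1}^kx_j\big(\mu_j-\Theta_j(W)\big).$$

In base $tN^2$, a target has $y=\sqrt t\,x$ and $u=1/(N\sqrt t)$. By Lemma 7, each of

$$\Lambda(\mu^*)\qquad\text{and}\qquad\frac{U(\mu^*)}{tN}=-\frac1{\sqrt t}\sum_jx_j\delta_j$$

can be written as $\phi_t(1/N)$, where $\phi_t(w)$ is holomorphic and bounded by 1 for $|w|<G^{-2}$. We treat the two cases together.

**Lemma 8.** There are polynomials $c_l$ of degree at most $l$, with $l!\,c_l\in\mathbb Z[t]$, such that for each of the above values of $t$,

$$\phi_t(0)=\sum_{l\ge1}c_l(t)e^{-lt}\qquad\text{and}\qquad|c_l(t)|\le e^{Gl}.$$

The formal series $\sum_lc_l(0)q^l$ equals $\ln P(q)$ in the first case and $qP'(q)/P(q)$ in the second.

**Proof** Set $u=0$, $\delta=\sqrt t\,\eta$ and $q=e^{-t}$. Equation (10) becomes

$$\eta_j=\frac{\sum_\sigma(x_{\sigma(j)}-x_j)w_\sigma}{\sum_\sigma w_\sigma},\qquad w_\sigma=q^{E(\sigma)}\exp\Big(t\sum_j(x_{\sigma(j)}-x_j)\eta_j\Big), \tag{11}$$

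and $\phi_t(0)$ is

$$\ln\sum_\sigma w_\sigma-\frac t2\sum_j\eta_j^2\qquad\text{or}\qquad-\sum_jx_j\eta_j. \tag{12}$$

Now regard $q$ as an independent variable. For $|q|<e^{-G}$ and $\|\eta\|<e^{-2k}$, we have $\sum_{\sigma\ne\rm id}|w_\sigma|\le k!\,e^{1-G}$. Lemma 2 therefore gives a solution of (11) that is holomorphic in $q$, and for which (12) is bounded by 1. At $q=e^{-t}$ it is the solution of Lemma 7, because $\sqrt t\,e^{-2k}<1/n$. Cauchy's estimate bounds the Taylor coefficients $c_l(t)$ of (12) by $e^{Gl}$.

Let $\mathcal R$ be the set of series $\sum_{l\ge1}a_l(t)q^l/l!$ with $a_l\in\mathbb Z[t]$ of degree at most $l$. It is closed under sums and products. If $\varphi\in\mathcal R$, then $\varphi^r/r!\in\mathcal R$, since its coefficient of $q^l/l!$ is a sum of products over the partitions of an $l$-set into $r$ blocks. Hence $e^\varphi-1$, $\ln(1+\varphi)$ and $(1+\varphi)^{-1}-1$ also lie in $\mathcal R$.

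Both $q$ and $tq$ lie in $\mathcal R$, and $E(\sigma)\ge1$ for $\sigma\ne\rm id$. Consequently, iterating (11) from 0 keeps every $\eta_j$ and $t\eta_j$ in $\mathcal R$. Each iteration fixes one more Taylor coefficient, so the same holds for the solution. The series $t\eta_j^2/2$ lies in $\mathcal R$ too: integrality follows from $\eta_j^2/2\in\mathcal R$, and the degree bound from $(t\eta_j)\eta_j\in\mathcal R$. Thus (12) lies in $\mathcal R$.

Substituting $t=0$ in the formal identities (11) and (12) gives the last assertion. □

**Theorem 9.** The polynomial $P$ can be computed in polynomial time from either of the following, given within $2^{-G^{11}}$ for every target:

- the numbers $\Lambda(\mu^*)+\kappa$, where $\kappa$ is unknown but common to all targets;
- the numbers $U(\mu^*)$.

**Proof** Put $\kappa=0$ in the second case. By Cauchy's estimate and $N\ge2G^2$, the function $N^m(\phi_t(1/N)+\kappa)$ is within $G^{2m}$ of a polynomial in $N$ of degree at most $m$, whose coefficient of $N^m$ is $\phi_t(0)+\kappa$. Take the $m$th finite difference over the available values of $N$, and divide by $m!$. Since $2N\le n\le e^k$, this gives $\phi_t(0)+\kappa$ with error at most

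$$\frac{(2G^2)^m}{m!}+e^{km}2^{-G^{11}}\le2^{-m}.$$

For $t=G^9$, Lemma 8 gives $|\phi_t(0)|\le2^{-G^9}$. Subtracting removes $\kappa$, so we know the remaining $\phi_t(0)$ within $2^{1-G^9}$.

Fix one of the remaining values of $t$. Suppose that $c_1(t),\ldots,c_{l-1}(t)$ are known exactly, where $l\le G^3$. The number

$$l!\,e^{lt}\Big(\phi_t(0)-\sum_{r<l}c_r(t)e^{-rt}\Big)$$

is within $2\,l!\,e^{G(l+1)-t}=o(1)$ of the integer $l!\,c_l(t)$. We can evaluate it within $o(1)$, since $l!\,e^{lt}\le e^{2G^8}$. Rounding gives $c_l(t)$ exactly.

Interpolation in $t$ now gives $c_l(0)$ for all $l\le G^3$. By Lemma 8 we obtain $\ln P$ up to degree $G^3$, and exponentiating this series gives $P$. □

## 8 Zipf samples

It remains to obtain the data of Theorem 9 from an algorithm that works only on typical samples.

**Theorem 10.** There is an absolute constant $C$, and for every rational $\alpha>1$ a constant $\gamma>0$, such that the following holds for large $n$ and $\ln n\le k\le n^\gamma$. Suppose that an oracle solves one of the three tasks to $k^C$ bits, with probability at least 0.99 over its coins and the pattern of $n$ samples from the Zipf law with exponent $\alpha$. Then, using this oracle, the perfect matchings of any $k$-vertex bipartite graph with degrees at most 3 can be counted, with probability at least $2/3$, in time polynomial in $n$.

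**Proof**

*Parameters.* Let $g=G^{20}$ and

$$R(\tau)=\tfrac13\min\big(\tau+g^{-2},\,1+g^{-2}-\tau\big).$$

Define $\tau_1=1$ and $\tau_{l+1}=\tau_l-R(\tau_l)/(2\Gamma)$, stopping at the first $L$ with $\tau_L\le R(\tau_L)/\Gamma$. The numbers $R(\tau_l)$ first grow and then shrink geometrically, so $L=O(\log g)$. Put

$$d=32^Lg,\qquad\Delta=d^2,$$

and let $J$ be a prime in $[d^5,2d^5]$. These numbers are $k^{O(1)}$. Choose $C$ so that $\Delta\le k^C$.

Take an integer

$$j_0\sim\Big(\frac{\alpha^2n}{4\zeta(\alpha)g^2}\Big)^{1/(\alpha+2)},$$

and choose $\gamma$ so small that $j_0\ge d^8$. Then $\sqrt{n\pi_{j_0}}\sim2gj_0/\alpha$, and uniformly for $|j-j_0|\le3\Delta$,

$$\sqrt{n\pi_j}-\sqrt{n\pi_{j+1}}\sim g. \tag{13}$$

*The background.* Let $Z_j$ be the count of symbol $j$ in a sample. Call $Z$ *typical* if $|\sqrt{Z_j}-\sqrt{n\pi_j}|<\ln n$ for all $j$. Chernoff's bound gives $\Pr(Z_j=z)\le e^{-D(z,n\pi_j)}$. Summing (4) over $j$ and $z$ shows that $Z$ is typical with probability $1-o(1)$.

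Write $\mu_i=Z_{j_0-i}$. The *block* $B$ is $\mu=(\mu_1,\ldots,\mu_k)$. The *background* consists of the counts of all symbols other than symbol 1 and those of the block.

Sample a background once and keep it fixed. To *query* a block, give symbol 1 the count that makes the total $n$, arrange all the symbols uniformly at random, and submit the pattern to the oracle.

Call the background *good* if, conditioned on it, the oracle fails with probability at most 0.04 and $Z$ is atypical with probability at most 0.01. By Markov's inequality it is good with probability at least $\frac34-o(1)$. Assume from now on that it is good.

Set $A=(\lceil\sqrt{\mu_0}\rceil+g)^2$. Then $\sqrt A\ge d^8$ and $A=O(n/d^8)$, so $A$ meets the requirements of Section 7. Let $I=[\sqrt{\mu_0}+1,\sqrt{\mu_{k+1}}-1]$, and let $W$ be the corresponding window of Theorem 6. The part $W\setminus B$ is fixed by the background.

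*What an answer reveals.* Suppose that each count of the queried block differs by at most $\sqrt A$ from its value in a typical $Z$. By (13), the counts of $W$ are isolated. The position of symbol 1 exceeds all others by a constant multiple of $\sqrt n$. Apply (7) first to the count of symbol 1 alone, and then to $B$. For the queried counts $S$, this gives

$$\big|\ln V(S)-\Lambda(W)-\kappa_0\big|\le2^{1-\Delta},$$

where $\kappa_0$ depends only on the background.

By (3), a correct answer to the value task therefore determines $F=\Lambda(W)+\kappa_0$ within $J^{-d}$. The same holds for the code task with another constant $\kappa_0$, because all queries have length $n$. By (8), a correct answer to the distribution task determines $F=U(W)$ within $J^{-d}$.

Regard $F$ as a function of the block. By Lemma 7 in base $A$, it extends holomorphically, and stays within 1 of a constant, as long as the window lies in $\Omega$.

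Now let the block be a target $\mu^*$. Apply Theorem 6 twice to $S=W$: once with $I$ and $\Delta$, and once with $[\sqrt A,\sqrt A+G^{15}]$ and $\lfloor g/2\rfloor$. The second window contains only the target. Comparing the conclusions, with $\varepsilon\to0$ in (8), shows that $F(\mu^*)$ is within $2^{-g/3}$ of $\Lambda(\mu^*)+\kappa$ or of $U(\mu^*)$, according to the task. Here $\kappa$ is independent of the target. By Theorem 9, it suffices to compute each $F(\mu^*)$ within $2^{-g}$.

*Reaching a target.* Draw a block $\mu$ from its conditional distribution given the background, and suppose that the resulting $Z$ is typical. Divide coordinatewise with remainder:

$$\mu-\mu^*=Jr+\xi,\qquad r\in\mathbb Z^k,\quad\xi\in\{0,\ldots,J-1\}^k.$$

Query the blocks

$$\mu^{(i,j)}=\mu^*+i\xi+(J+ij)r,\qquad1\le i\le3g,\quad1\le j\le3d.$$

Since $\|\mu-\mu^*\|\le3kg\sqrt A$, these satisfy

$$\|\mu^{(i,j)}-\mu\|=\|(i-1)\xi+ijr\|\le\sqrt A/d. \tag{14}$$

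Fix $i$, and let $F_i(\tau)=F(\mu^*+i\xi+\tau Jr)$. The queries in row $i$ evaluate $F_i$ at the points $1+ij/J$.

The gaps of the window are affine in $\tau$, and lie in $[G^3,3kg]$ at $\tau=0$ and $\tau=1$. They therefore exceed $\ln n$ at $-g^{-2}$ and at $1+g^{-2}$. Consider the rhombus

$$|\arg(\tau+g^{-2})|<\pi/8,\qquad|\arg(1+g^{-2}-\tau)|<\pi/8.$$

Every gap is a positive combination of $\tau+g^{-2}$ and $1+g^{-2}-\tau$, so on this rhombus it has the argument and real part required by $\Omega$. Also $|u|\,\|y\|=O(\Delta/\sqrt A)=o(1)$. Thus $F_i$ is holomorphic on the rhombus, which contains the disc of radius $R(\tau)$ about each $\tau\in[0,1]$.

Suppose that at most a third of the answers in row $i$ are wrong. Apply Lemma 3 at $\tau_1=1$, with radius $R(1)$, $s=3di/J$ and parameter $d$. Its tolerance is at least $J^{-d}$, so it approximates $F_i$ near 1.

For $l=2,\ldots,L$, apply the lemma at $\tau_l$, with radius $R(\tau_l)$, $s=R(\tau_l)/\Gamma$ and parameter $d/32^{l-1}$. As data, use rounded values of the preceding polynomial. The new nodes lie within $R(\tau_{l-1})/\Gamma$ of $\tau_{l-1}$, and the values are accurate enough because $\Gamma=2^{32}$. The last polynomial gives

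$$F_i(0)=F(\mu^*+i\xi)$$

within $\Gamma^{-g}$.

Finally, apply Lemma 3 to $\tau\mapsto F(\mu^*+\tau\xi)$ at 0, with radius $3g\Gamma$, $s=3g$ and parameter $g$. On this disc the gaps change by $o(1)$, so the window stays in $\Omega$. If at most a third of the rows failed, we obtain $F(\mu^*)$ within $4^{-g}$. The procedure thus succeeds whenever $Z$ is typical and at most a ninth of all the answers are wrong. Any step that is undefined returns 0.

*The probability of error.* For fixed $i$ and $j$, the map $\mu\mapsto\mu^{(i,j)}$ is injective. Indeed, $\gcd(i,J+ij)=1$, so reduction modulo $J+ij$ recovers $\xi$, and then $r$.

Moving one occurrence from symbol 1 to a block symbol $a$ multiplies the multinomial probability by

$$\frac{Z_1}{n\pi_1}\cdot\frac{n\pi_a}{Z_a+1}.$$

Within the range (14) of a typical $Z$, this factor is $1+O(\ln n/\sqrt A)$. At most $k\sqrt A/d$ such moves or their reverses lead from $\mu$ to $\mu^{(i,j)}$. The conditional probabilities of the two blocks therefore have ratio $1+O(k\ln n/d)=1+o(1)$.

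Together with injectivity, this shows that the probability that $Z$ is typical and answer $(i,j)$ is wrong is at most $0.04+o(1)$. By Markov's inequality, the procedure fails with probability at most

$$0.01+9(0.04+o(1))<0.4.$$

For each target, repeat it independently $k$ times with the same background, and take the median. There are $k^{O(1)}$ targets, so all medians are accurate with probability $1-o(1)$. Theorem 9 and Lemma 1 then give the number of perfect matchings.

All the sampling can be done in polynomial time with total variation error $o(1)$, since $\alpha$ is rational and symbols beyond $n^{2/(\alpha-1)}$ appear with probability $o(1)$. The overall success probability is at least $\frac34-o(1)$. □

**Corollary 11.** Fix a rational $\alpha>1$. Suppose that, for all large $n$, a randomized polynomial-time algorithm solves one of the three tasks to $b(n)$ bits with probability at least 0.99 on the pattern of $n$ Zipf samples.

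(a) If $b(n)\ge n^\epsilon$ for some $\epsilon>0$, then $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.

(b) If $b(n)\ge(\log n)^{2C}$, then the randomized exponential-time hypothesis is false.

**Proof** Counting perfect matchings in bipartite graphs is #P-complete [13]. Under the randomized exponential-time hypothesis, it cannot be done in time subexponential in the number of edges [19, 20].

A vertex of degree above 3 can be replaced by a three-vertex path whose two ends share its edges. This preserves bipartiteness and the number of perfect matchings. Repeating it gives degrees at most 3 and a number $k$ of vertices linear in the size of the graph.

Apply Theorem 10. For (a), take $n$ to be a sufficiently large fixed power of $k$. For (b), take $n=2^{\lceil\sqrt k\rceil}$, which gives running time $2^{O(\sqrt k)}$. □

## References

[1] Y.M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

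[2] J.C. Kieffer. A unified approach to weak universal source coding. *IEEE Transactions on Information Theory*, 24(6):674–682, 1978.

[3] J. Åberg, Y.M. Shtarkov, and B.J.M. Smeets. Multialphabet coding with separate alphabet description. In *Compression and Complexity of Sequences*, 1997.

[4] A. Orlitsky, N.P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50(7):1469–1481, 2004.

[5] A. Orlitsky, N.P. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. In *UAI*, 2004.

[6] J. Acharya, H. Das, A. Orlitsky, and A.T. Suresh. A unified maximum likelihood approach for optimal distribution property estimation. arXiv:1611.02960, 2016.

[7] N. Jevtić, A. Orlitsky, and N.P. Santhanam. A lower bound on compression of unknown alphabets. *Theoretical Computer Science*, 332, 2005.

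[8] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A.T. Suresh. Tight bounds for universal compression of large alphabets. In *ISIT*, 2013.

[9] J. Acharya, H. Das, H. Mohimani, A. Orlitsky, and S. Pan. Exact calculation of pattern probabilities. In *ISIT*, 2010.

[10] M. Charikar, K. Shiragur, and A. Sidford. Efficient profile maximum likelihood for universal symmetric property estimation. In *STOC*, 2019.

[11] N. Anari, M. Charikar, K. Shiragur, and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425, 2020.

[12] D.S. Pavlichin, J. Jiao, and T. Weissman. Approximate profile maximum likelihood. arXiv:1712.07177, 2017.

[13] L.G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201, 1979.

[14] R. Curticapean, N. Limaye, and S. Srinivasan. On the VNP-hardness of some monomial symmetric polynomials. In *FSTTCS*, 2022.

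[15] R.J. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, DIMACS Series, volume 2, 1991.

[16] A. Bouland, B. Fefferman, Z. Landau, and Y. Liu. Noise and the frontier of quantum supremacy. arXiv:2102.01738, 2021.

[17] Y. Quek. Quantum advantage from random geometrically-two-local Hamiltonian dynamics. arXiv:2510.06321, 2025.

[18] O. Penrose and J.L. Lebowitz. On the exponential decay of correlation functions. *Communications in Mathematical Physics*, 39, 1974.

[19] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10(4), 2014.

[20] R. Curticapean. Block interpolation: A framework for tight exponential-time counting complexity. arXiv:1511.02910, 2015.
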